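# A Complete Recipe for Langevin Dynamics with Adaptive Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many samplers used in Bayesian deep learning borrow the memory of an adaptive optimizer: past gradients determine a bias in the drift, a preconditioner, or both. Several such algorithms are known to miss the posterior, but it has been unclear whether a better design could succeed. We characterize the exact samplers among Langevin diffusions that keep a fading memory for each coordinate or block. The memory may be nonlinear and noisy, and nothing is assumed about its stationary law under the target. A rule has the correct marginal for all targets if and only if it satisfies an explicit fluctuation–dissipation identity. This holds if and only if, in equilibrium, its memory can be replaced by a draw from one fixed distribution without changing the law of the future samples. Hence an exact rule cannot adapt its preconditioner to the target, and the only exact rule with a noise-free memory is ordinary Langevin dynamics. We also show that, even when a factor of two in the variance is tolerated, no fixed linear filter of past gradients improves the dependence on the condition number $\kappa$ by more than a factor of order $\log^2\kappa$.

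## 1 Introduction

Uncertainty quantification for deep neural networks calls for posterior samplers that cost little more than training. Stochastic gradient Markov chain Monte Carlo (SGMCMC) algorithms meet this requirement. The basic examples are stochastic gradient Langevin dynamics (SGLD) (Welling and Teh, 2011) and stochastic gradient Hamiltonian Monte Carlo (SGHMC) (Chen et al., 2014). However, they lack a main ingredient of modern optimizers, which adjust each coordinate using running statistics of its past gradients.

Many algorithms try to supply this ingredient. Preconditioned SGLD (pSGLD) (Li et al., 2016) and its non-diagonal versions (Yu et al., 2023) use past gradients to rescale the dynamics. Kim, Song and Liang (2020) use them to bias the drift, which gives momentum SGLD (MSGLD) and Adam SGLD (ASGLD). They argue that such adaptation extends the framework of Ma et al. (2015) while retaining the posterior, and they propose to combine more elaborate biases with adaptive preconditioners.

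Rensmeyer and Niggemann (2024) computed the one-dimensional small-step limits of pSGLD, ASGLD and two related algorithms, and found all of them biased. They suggested that optimizer-style adaptation is unlikely to be possible without a costly correction term. Their calculations concern particular algorithms, in a limit where the memory disappears. The completeness theorem of Ma et al. (2015) does not decide the matter either, because it starts from the *joint* stationary law of the parameter and the auxiliary variables. A sampler only needs the correct *marginal*. Its memory is free to depend on the position and on the target, and such dependence is the purpose of adaptation.

This paper shows that this freedom cannot be used. For a general class of blockwise rules with memory, correctness of the marginal for all targets forces the memory to act as if it were independent of the position, with a law that does not depend on the target. This gives a necessary and sufficient condition for exactness in which no target appears. It proves a precise form of the impossibility suggested by Rensmeyer and Niggemann, and it determines the noise needed to repair an adaptive drift. A second result, at a fixed learning rate, shows that giving up exactness buys almost no acceleration from linear momentum.

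The main theorem is a converse to the fluctuation–dissipation relations of statistical physics (Kubo, 1966; Bochkov and Kuzovlev, 1977; Jarzynski, 1997), which assume hidden variables in thermal equilibrium. The proof uses many auxiliary blocks to build a static target under which the remaining blocks carry out annealed importance sampling (Neal, 2001). The use of many copies is inspired by the characterization of Gibbs states through complete passivity (Pusz and Woronowicz, 1978).

## 2 A Brief Review of Adaptive SGMCMC Algorithms

Let $\pi\propto e^{-U}$ be the posterior, $\tilde g_t$ a mini-batch estimate of $\nabla U(\theta_t)$, and $\eta_t$ independent standard Gaussian vectors. At unit temperature, the algorithms above take the form

$$
\theta_{t+1}=\theta_t-\epsilon\,(D_t\tilde g_t+A_t)+\sqrt{2\epsilon D_t}\,\eta_{t+1}.
$$

The preconditioner $D_t$ and the bias $A_t$ are computed coordinatewise from the moving averages

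$$
m_{t+1}=\beta_1m_t+(1-\beta_1)\tilde g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)\tilde g_t^{\,2}.
$$

With a bias factor $a$ and a regularizer $\lambda_0>0$, which we place under the square root, the choices are:

| Algorithm | $D$ | $A$ |
|---|---|---|
| SGLD | $1$ | $0$ |
| MSGLD | $1$ | $am$ |
| ASGLD | $1$ | $am/\sqrt{v+\lambda_0}$ |
| pSGLD | $1/\sqrt{v+\lambda_0}$ | $0$ |

As in Ma et al. (2015), we judge correctness by the diffusion obtained as $\epsilon\to0$, where discretization error and mini-batch noise vanish. We take $1-\beta_j=\gamma_j\epsilon$, so that the memory survives in the limit.

## 3 Langevin Dynamics with Memory

Divide the parameter into $K$ blocks $\theta^i\in\mathbb R^p$, such as coordinates or layers. Give each block a memory $m^i\in\mathbb R^q$ and an independent multidimensional Brownian motion $W^i$. A *rule* is a collection of functions $(A,\sigma,f,s)$, not depending on $U$ or $K$, that defines

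$$
\begin{aligned}
d\theta^i&=-[D(m^i)g^i+A(m^i)]\,dt+\sigma(m^i)\,dW^i,\\
dm^i&=f(m^i,g^i)\,dt+s(m^i)\,dW^i,
\end{aligned}
\qquad g^i=\nabla_iU(\theta),\quad D=\tfrac12\sigma\sigma^T. \tag{1}
$$

The algorithms of Section 2 have $s=0$. A nonzero $s$ allows the memory to have its own noise, or to record the past moves of $\theta^i$.

We work under conditions (A.1)–(A.3) of the Appendix. They require smooth coefficients, a fading memory, and a parameter that diffuses when the gradient is zero. At zero gradient the memory has a unique invariant law $\nu$, which we call its *law at rest*.

A *potential* is a smooth function whose derivatives of order two and higher are bounded. A *target* is a potential with $\langle\nabla U(\theta),\theta\rangle\ge c|\theta|^2-C$ for some $c>0$. A rule is *exact* if, for every $K$ and every target on $\mathbb R^{Kp}$, system (1) has an invariant law with $\theta$-marginal $\pi$. Neither uniqueness nor convergence is required.

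### 3.1 Exact Rules

A memory may store quantities that never affect the parameter, and exactness cannot constrain those. The following definitions set them aside.

A *schedule* is a finite sequence of potentials used on consecutive deterministic time intervals. Two laws of $(\theta,m)$ are *equivalent* if, as initial laws, they give the same law of the $\theta$-path under every schedule.

A schedule of linear potentials feeds a block a prescribed piecewise constant gradient $\mathbf g$. Let $\mathsf P_m^{\mathbf g}$ be the resulting law of the displacement $X_t=\theta_t-\theta_0$ when $m_0=m$. Two laws $\mu,\mu'$ of the memory are *indistinguishable* if $\int\mathsf P_m^{\mathbf g}\,\mu(dm)=\int\mathsf P_m^{\mathbf g}\,\mu'(dm)$ for all $\mathbf g$. A bounded Borel function $\chi$ is *observable* if $\mu(\chi)=\mu'(\chi)$ for all such pairs. The memory is *identifiable* if indistinguishable laws are equal, in which case every $\chi$ is observable.

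**Theorem 3.1 (Complete recipe).** *Under (A.1)–(A.3), the following statements are equivalent.*

*(i) The rule is exact.*

*(ii) For every $K$ and every target, if $(\theta_0,m_0)\sim\pi\otimes\nu^{\otimes K}$, then the law of $(\theta_t,m_t)$ is equivalent to $\pi\otimes\nu^{\otimes K}$ for all $t\ge0$.*

*(iii) For every $g\in\mathbb R^p$ and every observable $\chi\in C_b^\infty(\mathbb R^q)$,*

$$
\int[f(m,g)-f(m,0)]\cdot\nabla\chi\,d\nu
= g\cdot\int\big[A\chi-\sigma s^T\nabla\chi\big]\,d\nu . \tag{2}
$$

*If the memory is identifiable, they hold if and only if $\pi\otimes\nu^{\otimes K}$ is invariant for every $K$ and every target.*

Statement (ii) says that the memory can be erased and redrawn from $\nu$ with no effect on the law of the future samples, even if the target is then changed. Identity (2) ties the way the gradient enters the memory to the fluctuations of the bias at rest. The main content is the necessity of (ii) and (iii). Their sufficiency is close to the usual verification of a product invariant law. All proofs are in the Appendix.

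Condition (A.3) includes $\nu(D)\ne0$, which excludes purely kinetic rules such as SGHMC. If this part is dropped, the proof still yields (ii) and (iii) for any rule that remains exact when one additional coordinate follows ordinary Langevin dynamics.

### 3.2 What an Exact Rule Can Learn

**Corollary 3.2 (No adaptation).** *Suppose (A.1)–(A.3) hold and the rule is exact. Start (1) from $\pi\otimes\nu^{\otimes K}$, or from its invariant law if that is unique. At every time, the preconditioners $D(m_t^i)$ are independent of each other and of $\theta_t$, and each has the law of $D$ under $\nu$. If $\sigma$ and $s$ act on disjoint coordinates of $W^i$, the same holds for the pairs $(D(m_t^i),A(m_t^i))$.*

In equilibrium, therefore, the preconditioner carries no information about the local geometry, or even about the overall scale of the target. Adding noise to the memory does not change this. Without such noise, the conclusion is stronger.

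**Corollary 3.3 (Rigidity).** *Suppose (A.1)–(A.3) hold and $s=0$, so that $\nu$ is a point mass at some $m_*$. The rule is exact if and only if $A(m)=0$ and $D(m)=D(m_*)$ at every state $m$ reachable from $m_*$ by a piecewise constant gradient input. In that case $\theta$, started with memory $m_*$, is a Langevin diffusion with a constant preconditioner.*

This excludes MSGLD and ASGLD for all $a\ne0$, as well as pSGLD. It also excludes every attempt within the class to cancel the error of an adaptive preconditioner by a bias computed from past gradients, however many moving averages are used.

### 3.3 Inexact Momentum

One might accept some bias in return for speed. Consider an arbitrary linear filter of past gradients in discrete time,

$$
\theta_{t+1}=\theta_t-\sum_{j\ge0}c_j\nabla U(\theta_{t-j})+\sigma_0\eta_{t+1},\qquad \sum_j|c_j|<\infty. \tag{3}
$$

This covers full-batch MSGLD with any learning rate, temperature and bias factor and any $\beta_1\in[0,1)$. It also covers mixtures of momenta of either sign. On a Gaussian target, (3) separates along the eigendirections, so it suffices to take $U(\theta)=\lambda\theta^2/2$. Let

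$$
\tau_\lambda=\sum_{t\in\mathbb Z}\mathrm{Corr}(\theta_0^2,\theta_t^2)
$$

be the stationary integrated autocorrelation time of $\theta^2$.

**Theorem 3.4 (Speed limit).** *Let $\kappa\ge2$. Suppose that for every $\lambda\in[1,\kappa]$, (3) has a stationary solution $\theta_t=\sum_{j\ge0}h_j\eta_{t-j}$ with variance in $[1/(2\lambda),\,2/\lambda]$. Then, for a universal $c>0$,*

$$
\sup_{1\le\lambda\le2}\tau_\lambda\ \ge\ \frac{c\,\kappa}{\log^2\kappa}.
$$

Full-batch SGLD with $\epsilon=1/\kappa$ satisfies the hypothesis and has $\tau_\lambda=O(\kappa)$. In contrast, with $\sigma_0=0$ the same family minimizes quadratics on the time scale $\sqrt\kappa$ (Polyak, 1964). Bou-Rabee (2026) and Sharma (2026) prove non-acceleration over strongly log-concave targets for kinetic splittings and for samplers of heavy-ball form. Theorem 3.4 concerns a different obstruction, which is present on Gaussians and for filters of any length: the injected noise bypasses the momentum.

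## 4 Illustrative Examples

### 4.1 Momentum on a Gaussian distribution

For $U=\lambda\theta^2/2$ and $a>0$, MSGLD becomes

$$
d\theta=-(\lambda\theta+am)\,dt+\sqrt2\,dW,\qquad dm=\gamma(\lambda\theta-m)\,dt .
$$

The stationary second-moment equations give

$$
\lambda\,\mathrm{Var}(\theta)=\frac{(1+a)\lambda+\gamma}{(1+a)(\lambda+\gamma)}.
$$

The effective temperature ranges from $1/(1+a)$ in flat directions to $1$ in stiff ones, so no choice of temperature corrects it. For the discrete algorithm with fixed $\beta_1$, the same calculation gives $\lambda\,\mathrm{Var}(\theta)=1/(1+a)+O(\epsilon)$. Theorem 3.1 of Kim et al. (2020) therefore does not hold as stated. Their Lemma A.1 omits the cross terms between drift errors at different times.

### 4.2 Repairing the momentum

Add independent noise to the memory, so that $dm=\gamma(g-m)\,dt+s\,dW'$. At zero input, $X_t$ is a nonzero multiple of $m_0$ plus an independent Gaussian. The memory is thus identifiable. Since $\nu=N(0,s^2/2\gamma)$, identity (2) holds exactly when

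$$
s^2=2\gamma^2/a .
$$

After rescaling, this is the Hessian-free high-resolution dynamics of Li, Zha and Tao (2022). It is the only exact rule in this family.

### 4.3 A saturating bias

A bounded bias, as in ASGLD, is compatible with exactness. Take $D=1$ and

$$
dm=\Big(\frac{a\,g}{\sqrt{1+m^2}}-\gamma m\Big)dt+\sqrt{2\gamma}\,dW',\qquad
A(m)=\frac{a\,m\,(2+m^2)}{(1+m^2)^{3/2}} .
$$

Gaussian integration by parts verifies (2). This is a thermostat coupling in the style of Kusnezov et al. (1990). On the other hand, the right side of (2) is linear in $g$. No exact rule with identifiable memory can therefore contain Adam's moving average of $g^2$.

## 5 Conclusion

For blockwise Langevin diffusions with fading memory, exactness is equivalent to a fluctuation–dissipation identity. Memory can give such a sampler inertia, but it cannot tune its preconditioner to the target.

An exact adaptive method must therefore leave this class. It may let the adaptation diminish, as in Haario et al. (2001), share information between blocks or chains, reweight its output, or use information beyond gradients. Theorem 3.1 concerns validity for all targets and does not measure the error on a particular posterior. A quantitative trade-off between bias and speed for nonlinear rules, extending Theorem 3.4, remains open.

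# Appendix

## A Proofs

We use the following conditions.

**(A.1) (Regularity)** The functions $A,\sigma,f,s$ are smooth, and $\sigma,s$ are bounded. Every derivative of positive order of $A,\sigma,s$ is bounded. Every derivative of positive order of $f$ is bounded by a polynomial in $|g|$, uniformly in $m$. Solutions of (1) do not explode for any potential; this is automatic if $A$ is bounded or $f$ is Lipschitz.

**(A.2) (Fading memory)** For some $c>0$ and all $m,m'$,

$$
\langle m-m',f(m,0)-f(m',0)\rangle+\tfrac32\|s(m)-s(m')\|_F^2\le-c|m-m'|^2 .
$$

**(A.3) (Diffusion at rest)** We have $\nu(D)\neq0$. For one block with $g\equiv0$, any period $\Lambda>0$ and any initial state, the law of $(\theta_t\bmod\Lambda,\,m_t)$ converges weakly to $\mathrm{Uniform}\otimes\nu$.

Condition (A.3) holds if $\nu(D)$ is positive definite and $\sigma,s$ act on disjoint coordinates of $W$. Indeed, given the memory path, $\theta_t$ is then Gaussian with covariance $2\int_0^tD\sim2t\,\nu(D)$.

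The algorithms of Section 2 satisfy all three conditions once their coefficients are smoothly modified outside the states reachable from zero. For ASGLD we require $\gamma_2<2\gamma_1$. This is the analogue of the condition $\beta_1^2<\beta_2$ of Kim et al. (2020), and it gives $m^2\le Cv$ by the Cauchy–Schwarz inequality.

Write $\mathcal L[g]$ for the generator of (1) with gradient input $g$, and put $\mathcal L_U=\mathcal L[\nabla U]$. For one block, define

$$
\mathcal A_g\chi=f(\cdot,g)\cdot\nabla\chi+\tfrac12ss^T\!:\!\nabla^2\chi,\qquad
\mathcal B_g\chi=\mathcal A_g\chi+g\cdot(\sigma s^T\nabla\chi-A\chi).
$$

Since $\nu(\mathcal A_0\chi)=0$, identity (2) says that $\nu(\mathcal B_g\chi)=0$. Integration by parts in $\theta$, on a torus or for $F$ compactly supported in $\theta$, gives

$$
\int\mathcal L_UF\;e^{-U}d\theta=\sum_i\int\mathcal B^{\,i}_{\nabla_iU}F\;e^{-U}d\theta, \tag{4}
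$$

where $\mathcal B^i$ acts on $m^i$. We record three further standard facts.

*Moments.* By (A.1) and (A.2),

$$
|f(m,g)-f(m,0)|\le C|g|(1+|g|)^C,\qquad
\mathcal A_g|m|^{2j}\le-c|m|^{2j}+C_j(1+|g|)^{C_j}. \tag{5}
$$

Thus moment bounds on the gradient give moment bounds on the memory. This holds under an invariant law, and also uniformly in time when the memory starts from $\nu$. In particular, under an invariant law with marginal $\pi$, we have $E\,\mathcal L_UF=0$ for every smooth $F$ with polynomially growing derivatives.

*Periodic potentials.* Fix $K$ and $\Lambda$. Let $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^{Kp}$, with uniform law $dx$. Write $z=(x,m)\in\mathcal Z=\mathbb T\times\mathbb R^{Kq}$ and $\bar\nu=dx\otimes\nu^{\otimes K}$.

For $u\in C^\infty(\mathbb T)$, the coefficients of (1) have bounded derivatives. The semigroup $P_t^u$ is therefore Feller, and it preserves both $C_b^\infty$ and the smooth functions that decrease rapidly in $m$ with all derivatives (Kunita, 1990, Chapter 4). A dense invariant subspace of the domain is a core (Ethier and Kurtz, 1986, Proposition 1.3.3). By truncation, $C_c^\infty(\mathcal Z)$ is a core.

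It follows that a probability measure annihilating $\mathcal L_uC_c^\infty$ is invariant. Also, for positive $r\in C^\infty(\mathbb T)$, the space $(r-\mathcal L_u)C_c^\infty$ is dense in $C_0(\mathcal Z)$. The inverse of $r-\mathcal L_u$ is the kernel

$$
R_{u,r}F(z)=E_z\int_0^\infty e^{-\int_0^tr(x_{t'})dt'}F(z_t)\,dt .
$$

It preserves bounded continuous functions and satisfies $R_{u,r}r=1$.

*Localization.* Let $\psi_N$ be a cutoff equal to one on $[-N,N]^{Kp}$ and supported inside $(-2N,2N)^{Kp}$. Replace a potential $U$ by $U_N=\psi_NU+(1-\psi_N)N^2$, extended with period $4N$. If $U$ is a target, the bound $e^{-U_N}\le e^{-U}+e^{-N^2}$ shows that the Gibbs law on the fundamental cube tends to $\pi$ in total variation. The two dynamics agree until $\theta$ leaves $[-N,N]^{Kp}$. By non-explosion, identities between finite-time path laws pass from periodic potentials to targets and schedules on $\mathbb R^{Kp}$.

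### A.1 Two Lemmas

The first lemma builds, from many blocks, a coordinate on which the memory has no effect.

Let $v(x,y)$ be smooth on $\mathbb T\times\mathbb R$ and bounded with all derivatives. Let $B\ge0$ be smooth, zero on $[0,1]$, and equal to $|y|$ for large $|y|$. Choose a unit vector $e\in\mathbb R^p$ with $\bar D=e^T\nu(D)e>0$. For small $\ell>0$, put

$$
V=v(x,y)+2\log(1/\ell)B(y),\qquad \pi_\ell\propto e^{-V},\qquad
\mathcal S_\ell F=\bar D\,\ell^{-2}e^{V}\partial_y(e^{-V}\partial_yF).
$$

Call a family $\Psi_\ell\in C_b^\infty(\mathbb T\times\mathbb R)$ *admissible* if $\pi_\ell(|\partial_y\Psi_\ell|)=O(\ell^2)$ and the following are bounded uniformly in $\ell$: $\Psi_\ell$, its first two $x$-derivatives, and $\mathcal S_\ell\Psi_\ell$.

**Lemma A.1.** *Suppose the rule is exact. There are laws $\mu_\ell$ on $\mathcal Z\times\mathbb R$ with $(x,y)$-marginal $\pi_\ell$ such that*

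$$
\mu_\ell\big((\mathcal L[\nabla_xv]+\mathcal S_\ell)(\varphi\Psi_\ell)\big)\to0\qquad(\ell\to0)
$$

*for every $\varphi\in C_c^\infty(\mathcal Z)$ and every admissible family. Moreover, $\mu_\ell(|m|^2)$ has a bound that is uniform in $\ell$ and depends on $v$ only through $\sup|\nabla_xv|$.*

**Proof.** Put $\Gamma=\ell^{-1}\log(1/\ell)$, $n=\lceil\Gamma^6\rceil$ and $G=\ell^{-1}\partial_yV$. Then $|G|\le C\Gamma$. Constants below do not depend on $\ell$.

*Step 1: the enlarged target.* Adjoin $n$ blocks with positions $\vartheta^i$ and memories $\tilde m^i$. Set

$$
y=\frac1{\ell\sqrt n}\sum_{i=1}^ne\cdot\vartheta^i,\qquad
U_\varepsilon=V(x,y)+\frac\varepsilon2(|x|^2+|\vartheta|^2),
$$

with $V$ extended periodically in $x$. This is a target on $\mathbb R^{(K+n)p}$. Take a stationary solution with the Gibbs marginal.

The $i$th new block receives the gradient $Ge/\sqrt n+\varepsilon\vartheta^i$. Note that $\ell y$ is the component of $\vartheta$ along a unit vector. As $\varepsilon\to0$, the law of $(x\bmod\Lambda,y)$ tends to $\pi_\ell$, the moments of $y$ stay bounded, and $\varepsilon(x,\vartheta)\to0$ in every $L^j$.

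Let $\bar m^i$ solve the memory equation with zero input and the same Brownian motion as $\tilde m^i$, starting from an independent draw from $\nu$. At each time, the $\bar m^i$ are independent with law $\nu$. For $\Delta=\tilde m^i-\bar m^i$, Itô's formula and (A.2) give

$$
\tfrac d{dt}E|\Delta|^4\le-4cE|\Delta|^4+4\|\Delta\|_4^3\,\|f(\tilde m^i,g^i)-f(\tilde m^i,0)\|_4 .
$$

By (5), $\limsup_t\|\Delta_t\|_4\le C\Gamma/\sqrt n+o(1)$ as $\varepsilon\to0$.

Now take a weak limit point, as $\varepsilon\to0$, of the stationary law of $(z,y,\tilde m^1,\dots,\tilde m^n)$. From here on, $E$ and all norms refer to this limit, and $\mu_\ell$ is its $(z,y)$-marginal. The bound on $\mu_\ell(|m|^2)$ follows from (5). For any $h$ with $|\nabla h|\le C(1+|m|)$, comparison with the independent $\bar m^i$ and Hölder's inequality give

$$
\Big\|n^{-1/2}\sum_i\big(h(\tilde m^i)-\nu(h)\big)\Big\|_2\le C_h\Gamma . \tag{6}
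$$

Let $\mathcal G$ be the generator of these variables at $\varepsilon=0$. The moment bounds are uniform in $\varepsilon$, so

$$
E\,\mathcal GF=0 \tag{7}
$$

for all smooth $F$ with polynomially growing derivatives.

*Step 2: the collective bias.* Put $A_e=e\cdot A$ and

$$
\alpha=n^{-1/2}\sum_iA_e(\tilde m^i),\qquad D_n=n^{-1}\sum_ie^TD(\tilde m^i)e .
$$

Under $\mathcal G$, the variable $y$ has drift $-\ell^{-1}(D_nG+\alpha)$ and quadratic variation rate $2\ell^{-2}D_n$. Hence, for $F=F(z,y)$,

$$
\mathcal GF=\mathcal L[\nabla_xv]F+(D_n/\bar D)\mathcal S_\ell F-\ell^{-1}\alpha\,\partial_yF .
$$

The variable $\alpha$ has drift

$$
b=n^{-1/2}\sum_i(\mathcal A_{Ge/\sqrt n}A_e)(\tilde m^i).
$$

Its quadratic variation rate $q_n$ is bounded. Its covariation rate with $y$ is $\ell^{-1}c_n$ with $c_n$ bounded, and it has no covariation with $z$. Apply (6) to $h=e^TDe$ and to $h=\mathcal A_0A_e$, whose $\nu$-mean is zero. Together with (5), this gives

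$$
\|D_n-\bar D\|_2\le C\Gamma^{-2},\qquad\|b\|_2\le C\Gamma . \tag{8}
$$

*Step 3: exactness makes the bias small.* Take $F=V$ in (7). Then

$$
E[\alpha G]=E\,\mathcal L[\nabla_xv]v+E\big[D_n(\ell^{-2}\partial_y^2V-G^2)\big].
$$

The first term is bounded. The function $\ell^{-2}\partial_y^2V-G^2$ is $O(\Gamma^2)$ and has mean zero under $\pi_\ell$. By (8), $|E[\alpha G]|\le C$.

Next take $F=\ell y\alpha$ in (7). Since $\|y\|_2\le C$,

$$
E\alpha^2=-E[D_nG\alpha]+\ell E[yb]+Ec_n\le C+C\Gamma^{-1}\|\alpha\|_2+C\ell\Gamma .
$$

Therefore

$$
E\alpha^2\le C\log(1/\ell). \tag{9}
$$

*Step 4: removing the bias.* Let $M=\ell^{-3/4}$. Let $\omega$ be a smooth cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Apply (7) to $\omega(\alpha/M)F$, where $F=\varphi\Psi_\ell$. With $\omega$ and its derivatives evaluated at $\alpha/M$,

$$
E\big[\omega\,(\mathcal L[\nabla_xv]F+(D_n/\bar D)\mathcal S_\ell F)\big]
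=\frac{E[\omega\alpha\,\partial_yF]}{\ell}-\frac{E[\omega'bF]}{M}
-\frac{E[\omega''q_nF]}{2M^2}-\frac{E[\omega'c_n\partial_yF]}{M\ell}.
$$

By admissibility, the first term on the right is $O(M\ell)$, the third is $O(M^{-2})$, and the fourth is $O(\ell/M)$. By (8) and (9), the absolute value of the second is at most

$$
CM^{-1}\|b\|_2\,P(|\alpha|\ge M)^{1/2}\le C\ell^{1/2}\log^{3/2}(1/\ell).
$$

All four tend to zero. On the left, $\mathcal L[\nabla_xv]F$ and $\mathcal S_\ell F$ are uniformly bounded, while $\omega\to1$ and $D_n\to\bar D$ in $L^2$. This proves the lemma. $\square$

This is the only use of $\nu(D)\ne0$. If an ordinary Langevin coordinate is available, it can serve as $\ell y$, with $\alpha=0$ and $D_n=\bar D=1$. This justifies the remark on kinetic rules in Section 3.1.

The second lemma uses $y$ to switch between potentials. For $u,r\in C^\infty(\mathbb T)$ with $r>0$, define

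$$
Q_{u,r}F=r\,e^{-u}R_{u,r}(e^uF).
$$

**Lemma A.2.** *Suppose the rule is exact. For any such pairs $(u_1,r_1),\dots,(u_k,r_k)$ and any $\phi\in C(\mathbb T)$,*

$$
\bar\nu(Q_{u_1,r_1}\cdots Q_{u_k,r_k}\phi)=\bar\nu(\phi).
$$

**Proof.** The test functions below are of the kind used in the Kramers limit of a reversible diffusion; see, e.g., Evans and Tabrizian (2016).

*Step 1: wells and ridges.* Define wells $I_j=[4j,4j+1]$ for $0\le j\le k$, and ridges $J_j=[4j-2,4j-1]$ for $1\le j\le k$. Choose $B$ to vanish exactly on the wells. On $[0,4k+1]$ require $B\le1$, with equality exactly on the ridges.

Fix $\delta\in(0,1)$ and put $u_0=0$. Using fixed cutoffs in $y$, choose $v$ so that

$$
e^{-v}=\delta^je^{-u_j}\ \text{ on }I_j,\qquad
e^{v}=Z_j:=\frac{\bar De^{u_j}}{\delta^jr_j}\ \text{ on }J_j,
$$

with $\nabla_xv$ independent of $\delta$.

As $\ell\to0$, the $\pi_\ell$-mass outside the wells vanishes and the laws $\mu_\ell$ are tight. Take a limit point, and rescale it to a measure $\mu$ whose $(x,y)$-marginal is $e^{-v}dx\,dy$ on the wells. Then $\rho_j^\delta=\delta^{-j}\mu(\cdot\times I_j)$ has $x$-marginal $e^{-u_j}dx$.

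*Step 2: the flow across a ridge.* Fix $j\ge1$. Let $\zeta$ be smooth, with values in $[0,1]$, supported in $(4j-4,4j+1)$, and equal to one on $[4j-3,4j]$. Put

$$
Z_\ell(x)=\int\ell^2e^V\zeta\,dy,\qquad
\Psi_\ell(x,y)=\frac1{Z_\ell(x)}\int_{-\infty}^y\ell^2e^V\zeta\,dy' .
$$

On the support of $\zeta$, the function $\ell^2e^V=\ell^{2(1-B)}e^v$ converges boundedly to $1_{J_j}e^v$. Hence $Z_\ell\to Z_j$ in $C^2(\mathbb T)$. On each well $I_i$, we have $\Psi_\ell\to1\{i\ge j\}$ uniformly, together with two $x$-derivatives. Since $\zeta'$ is supported in the wells,

$$
\mathcal S_\ell\Psi_\ell=\bar De^v\zeta'/Z_\ell .
$$

Also $e^{-V}\partial_y\Psi_\ell=\ell^2\zeta/Z_\ell$. The family is thus admissible, and Lemma A.1 gives

$$
\sum_{i\ge j}\delta^i\rho_i^\delta(\mathcal L_{u_i}\varphi)+\mu(\varphi\bar De^v\zeta'/Z_j)=0 .
$$

Let $\zeta'$ tend boundedly and almost everywhere to $1_{I_{j-1}}-1_{I_j}$. This is permitted because the $y$-marginal of $\mu$ has a density. Dividing by $\delta^j$, we get

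$$
\sum_{i\ge j}\delta^{i-j}\rho_i^\delta(\mathcal L_{u_i}\varphi)
+\rho_{j-1}^\delta(r_je^{u_{j-1}-u_j}\varphi)-\rho_j^\delta(r_j\varphi)=0. \tag{10}
$$

The choice $\Psi_\ell=1$ similarly gives $\sum_{i\ge0}\delta^i\rho_i^\delta(\mathcal L_{u_i}\varphi)=0$.

*Step 3: making successive wells rare.* Let $\delta\to0$ along a sequence on which each $\rho_j^\delta$ has a vague limit $\rho_j$. The $x$-marginal of $\rho_j$ is at most $e^{-u_j}dx$.

The moment bound of Lemma A.1 is uniform in $\delta$, so $\rho_0$ is a probability measure. It annihilates $\mathcal L_0C_c^\infty$. It is therefore invariant, and equals $\bar\nu$ by (A.3).

For $j\ge1$, equation (10) becomes

$$
\rho_j((r_j-\mathcal L_{u_j})\varphi)=\rho_{j-1}(r_je^{u_{j-1}-u_j}\varphi).
$$

By the core property, for $F\in C_0$ and hence for all bounded Borel $F$,

$$
\rho_j(F)=\rho_{j-1}(r_je^{u_{j-1}-u_j}R_{u_j,r_j}F). \tag{11}
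$$

Suppose $\rho_{j-1}$ has $x$-marginal exactly $e^{-u_{j-1}}dx$. Taking $F=r_j$ gives $\rho_j(r_j)=\int r_je^{-u_j}dx$. Since $r_j>0$, the marginal of $\rho_j$ is exactly $e^{-u_j}dx$. By induction, no mass is lost at any stage.

Finally, (11) says that $e^{u_k}\rho_k=\bar\nu Q_{u_1,r_1}\cdots Q_{u_k,r_k}$. The left side has $x$-marginal $dx$, which is the claim. $\square$

### A.2 Proof of Theorem 3.1

**(i) implies (ii).** Call a function $Q_{u_1,r_1}\cdots Q_{u_k,r_k}\phi$, with $k\ge0$ and $\phi\in C(\mathbb T)$, a *word*. Words are bounded and continuous. Let $\mathcal N$ be the space of finite signed measures on $\mathcal Z$ that annihilate all words.

Put $T_t^uF=e^{-u}P_t^u(e^uF)$. For constant $r$,

$$
Q_{u,r}=\int_0^\infty re^{-rt}T_t^u\,dt .
$$

If $F$ is a word, so is $Q_{u,r}F$, and Lemma A.2 gives $\bar\nu(Q_{u,r}F)=\bar\nu(F)$. Uniqueness of Laplace transforms and continuity in $t$ now give

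$$
\bar\nu T_t^u-\bar\nu\in\mathcal N,\qquad\mathcal NT_t^u\subset\mathcal N . \tag{12}
$$

We claim that $\mathcal N$ is closed under multiplication by any $\psi\in C^\infty(\mathbb T)$. Let $\xi\in\mathcal N$, let $F$ be a word, and put $h=R_{0,r}F$, where $r$ may now depend on $x$. The Feynman–Kac formula gives

$$
P_t^0h-h=\int_0^tP_{t'}^0(rh-F)\,dt' .
$$

Both $rh=Q_{0,r}F$ and $F$ are words. By (12), $\xi(P_t^0h)=\xi(h)$. Letting $t\to\infty$ and using (A.3), we get $\xi(h)=\bar\nu(h)\xi(1)=0$.

For $\psi>0$, take $r=N/\psi$. Then $NR_{0,r}F\to\psi F$ boundedly and pointwise as $N\to\infty$, so $\xi(\psi F)=0$. The claim follows by linearity.

The claim and (12) show that $\mathcal N$ is preserved by every $P_t^w$ with $w\in C^\infty(\mathbb T)$. They also show that

$$
(e^{-u}\bar\nu)P_t^u-e^{-u}\bar\nu\in\mathcal N .
$$

This measure therefore annihilates every function

$$
\psi_0P_{t_1}^{w_1}\big(\psi_1\cdots P_{t_k}^{w_k}\psi_k\big),\qquad\psi_j\in C^\infty(\mathbb T).
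$$

These functions determine the finite-dimensional distributions of $x$ under every periodic schedule. Thus (ii) holds on every torus, and localization gives it on $\mathbb R^{Kp}$.

**(ii) implies (iii).** Take $K=1$ and $U=|\theta|^2/2$. Let $0\le\phi\in C_c^\infty$ with $\pi(\phi)=1$. By (ii) with linear potentials, the law $E[\phi(\theta_t)1\{m_t\in\cdot\}]$ is indistinguishable from $\nu$. Hence $E[\phi(\theta_t)\chi(m_t)]$ is constant in $t$ for observable $\chi$.

For $\chi\in C_b^\infty$, differentiate at $t=0$ and use (4). This gives

$$
\int\phi(\theta)\,\nu(\mathcal B_\theta\chi)\,\pi(d\theta)=0 .
$$

Since $\phi$ is arbitrary and $g\mapsto\nu(\mathcal B_g\chi)$ is continuous, (2) follows.

**(iii) implies (i).** Let $u,\phi\in C^\infty(\mathbb T)$ and $F_t=P_t^u\phi$. We first show that $F_t$ is observable as a function of $m^i$, with all other arguments fixed.

Modify (1) by holding the gradient constant on time intervals of length $1/N$ and rounding it to a finite grid of mesh $1/N$. The modified expectation of $\phi(x_t)$ is the finite sum

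$$
\sum_{\mathbf g}\Big(\bigotimes_j\mathsf P_{m^j}^{\mathbf g^j}\Big)
\big[\phi(x+X_t)\,1\{x+X\text{ generates the rounded input }\mathbf g\}\big].
$$

After the other blocks are integrated out, each term has the form $\mathsf P_{m^i}^{\mathbf g^i}(\Phi)$ with $\Phi$ bounded. Each term is thus observable. The coefficients are Lipschitz for bounded gradients, so Gronwall's inequality shows that the sum tends to $F_t$ as $N\to\infty$. Bounded pointwise limits of observable functions are observable.

Since $F_t\in C_b^\infty$, equations (2) and (4) give

$$
\tfrac d{dt}(e^{-u}\bar\nu)(F_t)=(e^{-u}\bar\nu)(\mathcal L_uF_t)=0 .
$$

By localization, for every target the process started from $\pi\otimes\nu^{\otimes K}$ has $\theta_t\sim\pi$ for all $t$. By (5), its time-averaged laws are tight. The semigroup preserves bounded continuous functions, by local Lipschitz continuity and non-explosion. Any limit point is therefore invariant, and it has marginal $\pi$.

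**Identifiable memory.** In this case (2) holds for all $\chi\in C_b^\infty$. By (4), $e^{-u}\bar\nu$ annihilates $\mathcal L_uC_c^\infty$ and is invariant. Localization gives the invariance of $\pi\otimes\nu^{\otimes K}$. Conversely, this invariance implies (i). $\square$

### A.3 Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** The matrix $2D(m_t^i)$ is the right derivative at $t$ of the quadratic variation of $\theta^i$. It is thus a function of the future path, and (ii) gives the first statement.

For the second, use zero input. Given the memory path, $X_t$ is Gaussian with mean $-\int_0^tA$ and covariance $\langle X\rangle_t=2\int_0^tD$. For $w\in\mathbb R^p$ and bounded continuous $h$, as $t\to0$,

$$
\mathsf P_m^0\Big[\exp\Big(\frac{\mathrm i\,w\cdot X_t}{t}+\frac{w^T\langle X\rangle_tw}{2t^2}\Big)\,h\Big(\frac{\langle X\rangle_t}{2t}\Big)\Big]
\longrightarrow e^{-\mathrm i\,w\cdot A(m)}h(D(m)).
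$$

The functional is bounded for each $t$, and its expectation is bounded by $\sup|h|$. Apply (ii) to products of these functionals over the blocks, multiplied by a bounded function of the starting position.

If the invariant law is unique, it is the limit of the time averages in Section A.2, and it inherits both statements. $\square$

**Proof of Corollary 3.3.** Suppose the rule is exact. Taking $\chi=1$ in (2) gives $A(m_*)=0$. Since $f(m_*,0)=0$, identity (2) then reads

$$
f(m_*,g)\cdot\nabla\chi(m_*)=0 .
$$

Let $\Phi_t^g$ be the flow of $f(\cdot,g)$. If $\chi\in C_b^\infty$ is observable, so is $\chi\circ\Phi_t^g$, because any input can be preceded by the constant input $g$. Hence

$$
\tfrac d{dt}\chi(\Phi_t^gm_*)=f(m_*,g)\cdot\nabla(\chi\circ\Phi_t^g)(m_*)=0 .
$$

By induction on the number of pieces of the input, $\chi(m)=\chi(m_*)$ at every reachable $m$. Apply this to the real and imaginary parts of $\mathsf P_m^0(e^{\mathrm i\,w\cdot X_t})$, and differentiate at $t=0$. This gives $A(m)=0$ and $D(m)=D(m_*)$.

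Conversely, these equalities extend by continuity to states reached by continuous inputs. Started from $\pi\otimes\nu^{\otimes K}$, the parameter is then a stationary Langevin diffusion. Time averaging produces the required invariant law. $\square$

### A.4 Proof of Theorem 3.4

Let $T=\sup_{1\le\lambda\le2}\tau_\lambda$, which we may assume finite. The variance at $\lambda=\kappa$ is at least $\sigma_0^2$, so $\sigma_0^2\le2/\kappa$.

With $z=e^{\mathrm i\omega}$, the spectral density of $\theta$ is

$$
S_\lambda(\omega)=\frac{P(\omega)}{|1+\lambda w(\omega)|^2},\qquad
P=\frac{\sigma_0^2}{|1-z|^2},\qquad w=\frac{z\sum_jc_jz^j}{1-z}.
$$

Put $H_1=\int_1^2S_\lambda\,d\lambda$ and $H_2=\int_1^2S_\lambda^2\,d\lambda$. Write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$. For a centered Gaussian process, $\mathrm{Corr}(\theta_0^2,\theta_t^2)=\mathrm{Corr}(\theta_0,\theta_t)^2$. Thus $T\ge1$, and the variance bounds and Parseval's identity give

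$$
\langle H_1\rangle\ge\tfrac14,\qquad\langle H_2\rangle\le4T . \tag{13}
$$

We next show that a single frequency can be strongly amplified only for a narrow range of curvatures. For any $w\in\mathbb C$ and $t>0$, the set $\{\lambda\in[1,2]:|1+\lambda w|\le t\}$ has length at most $8t$. This is trivial for $t>1/2$. Otherwise the set is empty unless $|w|\ge1/4$, and its diameter is at most $2t/|w|$.

Let $I_j=\int_1^2|1+\lambda w|^{-2j}d\lambda$. Use the Cauchy–Schwarz inequality on this set and the layer-cake formula off it. Then

$$
I_1\le\sqrt{8tI_2}+\int_0^{t^{-2}}8y^{-1/2}dy=\sqrt{8tI_2}+16/t .
$$

Taking $t=I_2^{-1/3}$ gives $I_1\le19I_2^{1/3}$. Equivalently,

$$
H_1\le19\,(PH_2)^{1/3}. \tag{14}
$$

Let $\omega_0=\pi/(256T)$. Since $H_1^2\le H_2$, the frequencies $|\omega|\le\omega_0$ contribute at most $\sqrt{4T\omega_0/\pi}=1/8$ to $\langle H_1\rangle$. On the remaining frequencies, use (13), (14), Hölder's inequality and $|1-z|\ge2|\omega|/\pi$. We obtain

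$$
\frac18\le19\,\langle H_2\rangle^{1/3}\big\langle\sqrt P\,1_{|\omega|>\omega_0}\big\rangle^{2/3}
\le19\,(4T)^{1/3}\Big(\frac{\sigma_0}2\log(256T)\Big)^{2/3}.
$$

Hence $T\log^2(256T)\ge152^{-3}\kappa/2$. If $T\le\kappa$, this gives $T\ge c\kappa/\log^2\kappa$. If $T>\kappa$, the conclusion is immediate. $\square$
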